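# The Exact Error of Multiclass Minimum-Norm Interpolation with General Feature Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the misclassification probability of the minimum-norm interpolator of one-hot labels, up to a factor $1+o(1)$, when the features are Gaussian and the number of classes grows. The label-defining features share one weight, and all other weights are arbitrary. The error vanishes if and only if the number of classes times an explicit effective dimension is negligible compared with the sample size. For the bi-level ensemble, earlier work showed that the error tends to zero on one side of a threshold and to one on the other. Our formula adds the rate of decay with its leading constant, and shows that at the threshold the error converges to an explicit number strictly between zero and one. Label noise and ridge regularization are also covered.

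## 1 Introduction

An overparameterized linear model can fit its training labels exactly and still classify well. With many classes this becomes harder, because each class has few positive examples. Subramanian, Arya and Sahai [SAS22] studied the effect in the bi-level ensemble, which has $n$ samples, $n^p$ features, $n^r$ favored features holding a fraction $n^{-q}$ of the total weight, and order $n^t$ classes. Their main theorem states that the error of minimum-norm interpolation (MNI) vanishes if $q+r>1$ and
$$t<\min\{r,\ 1-r,\ p+1-2(q+r),\ p-2,\ 2q+r-2\}.$$
Wu and Sahai [WS23] later found the true threshold,
$$t_*=\min\{t_1,t_2\},\qquad t_1=1-r,\qquad t_2=p+1-2\max\{1,q+r\}.$$
The error tends to $0$ for $t<t_*$ and to $1$ for $t>t_*$.

Both theorems compare powers of $n$ in a model with two weight levels. They do not give the size of the error, its behavior at $t=t_*$, or a criterion for other weightings. This paper answers all three questions with one formula.

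## 2 Our contributions

Theorem 1 expresses the error through a signal-to-noise parameter $\theta$ computed from the feature weights. It requires no spectral gap, effective-rank condition or polynomial scaling. For any number of classes $k=o(n)$, the error vanishes exactly when $\theta\to0$. When $k\to\infty$, the theorem gives the error to first order, whatever $\theta$ does.

Corollary 1 specializes this to the bi-level ensemble. It recovers the theorems of [SAS22] and [WS23], gives the exact rate below the threshold, and settles the threshold itself. Corollary 2 determines what tuned ridge regularization can achieve.

The main tool, Lemma 1, writes the interpolator as a sum of independent terms plus a small remainder. It allows any dependence between a point and its label. This dependence was the main obstacle in the earlier multiclass analyses.

## 3 Related work

### 3.1 Regression and binary classification

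The quantities $\kappa$ and $\gamma$ below come from the regression literature [HMRT22, CM22], where the interpolator is compared with a shrinkage estimator in a sequence model. Han and Xu [HX23] give a distributional form of that comparison for linear responses. These works guided the form of Lemma 1, whose proof also uses the split into large and small weights from [BLLT20].

Survival and contamination were introduced in [MVSS20] and applied to binary classification in [MNS+21]. For two classes, Liu and Xia [LX26] give a spectral criterion that is necessary and sufficient under a regularity assumption.

### 3.2 Multiclass classification

Wang, Muthukumar and Thrampoulidis [WMT21] analyze the error for a fixed number of classes. The closest works to ours are [SAS22] and [WS23]. From [SAS22] we take the model and the idea of isolating the gap between the two largest test features. For $t>t_*$ and $q+r>1$, Wu and Sahai [WS24] further show that the accuracy is $\Theta(1/k)$. Our theorem does not recover that refinement.

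Our limiting curve is known in extreme value theory. It arises under the scaling of Hüsler and Reiss [HR89], and $1-\Psi$ below is the concurrence probability of Dombry, Ribatet and Stoev [DRS18]. The small-noise expansion of its fixed-$k$ counterpart $\Psi_k$ appears in [KTR26]. What we prove is that these curves give the error of the interpolator.

## 4 Problem setup

The training points $x_1,\dots,x_n$ and the test point $x$ are independent $N(0,I_d)$ vectors. Throughout, $d>n$ and $2\le k=o(n)$.

**Assumption 1 (1-sparse model).** The true class of $x$ is $\ell(x)=\arg\max_{m\le k}x[m]$. For a fixed $\nu\in[0,1)$, each training label $\ell_i$ equals $\ell(x_i)$ with probability $1-\nu$ and is otherwise uniform on $[k]$, independently of everything else. The squared feature weights $\lambda_1,\dots,\lambda_d$ are positive, may depend on $n$, and satisfy $\lambda_1=\dots=\lambda_k$.

Let $X$ have rows $x_i^\top$, and let $Y$ have rows $y_i^\top$, where $y_i=e_{\ell_i}-\mathbf 1/k$. Put $\Lambda=\operatorname{diag}(\lambda_j)$ and $A=X\Lambda X^\top$. Minimum-norm interpolation of $Y$ with the weighted features $\Lambda^{1/2}x_i$ gives the score vector $\hat B^\top x$, where
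$$\hat B=\Lambda X^\top A^{-1}Y.$$
The prediction is the class with the largest score, with ties going to the smallest index. Let $\mathcal E_{err}$ be the event that it differs from $\ell(x)$. Probabilities are over the training data and the test point.

**Definition 1 (Bi-level ensemble [SAS22]).** Fix $p>1$, $0\le t<r<1$, $0<q<p-r$ and a positive integer $c_k$. Set $\nu=0$, $d=\lfloor n^p\rfloor$, $s=\lfloor n^r\rfloor$, $a=n^{-q}$ and $k=c_k\lfloor n^t\rfloor$. Take $\lambda_j=ad/s$ for $j\le s$, and $\lambda_j=(1-a)d/(d-s)$ otherwise.

**Definition 2 (Effective parameters).** The survival of feature $j$ is $S_j=\lambda_j/(\lambda_j+\kappa)$, where $\kappa>0$ is determined by $\sum_jS_j=n$. With $S=\operatorname{diag}(S_j)$, define
$$\gamma=\frac1n\sum_jS_j^2,\qquad D=\sum_j\frac{S_j^2}{S_1^2},\qquad \theta=\frac1{1-\nu}\sqrt{\frac{kD}{n}},\qquad R=\frac{\|Sx\|}{\sqrt{n\gamma}}.$$
With $\mu=\mathbb E\max_{m\le k}x[m]$, also define
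$$b=\frac{(1-\nu)\mu}{k-1},\qquad \sigma^2=\frac1k-b^2S_1(2-S_1),\qquad \tau=\frac{\sigma}{b}\sqrt{\frac Dn}.$$

Below, $g,g',g_1,g_2,\dots$ are fresh independent standard Gaussians, with distribution function $\Phi$. The two error curves are
$$\Psi(u)=1-\mathbb E\left[\frac1{\Phi(g)+e^{u^2/2-ug}\,\Phi(u-g)}\right],\qquad \Psi_k(u)=\mathbb P\Big(\arg\max_{m\le k}(x[m]+ug_m)\ne\ell(x)\Big).$$
The denominator in $\Psi$ equals $\mathbb E[e^{u(g'-g)_+}\mid g]$. Hence $\Psi$ increases continuously and strictly from $0$ to $1$, and $\Psi(u)\sim u\,\mathbb E(g'-g)_+=u/\sqrt\pi$ as $u\to0$. The symbol $\sim$ between sequences or functions means that their ratio tends to one.

## 5 Main result

**Theorem 1 (Exact asymptotic error).** Under Assumption 1, the following hold as $n\to\infty$.

(a) $\mathbb P(\mathcal E_{err})\to0$ if and only if $kD/n\to0$.

(b) If $k\to\infty$, then $\mathbb P(\mathcal E_{err})\sim\mathbb E\,\Psi(\theta R)$.

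(c) If $k$ is fixed, $\gamma\to0$ and $D\to\infty$, then $\mathbb P(\mathcal E_{err})\sim\mathbb E\,\Psi_k(\tau R)$.

If $\lambda_1=\max_j\lambda_j$, then $R$ can be replaced by $1$ in (b) and (c).

Part (a) says that the number of examples per class must far exceed the effective dimension $D$. No logarithmic factor appears. Since $D\ge k$, every such weighting needs $k=o(\sqrt n)$.

**Corollary 1 (Bi-level ensemble).** Under Definition 1,
$$\theta^2\sim c_k\,n^t\Big[n^{r-1}+n^{1-p}\big(1+n^{q+r-1}\big)^2\Big].$$
If $t=0$ and $c_k\ge2$, then $\mathbb P(\mathcal E_{err})\sim\Psi_k(\tau)$. If $t>0$, then $\mathbb P(\mathcal E_{err})\sim\Psi(\theta)$, so that
$$\mathbb P(\mathcal E_{err})\sim\begin{cases}\theta/\sqrt\pi\ \asymp\ n^{-(t_*-t)/2},&t<t_*,\\[2pt] \Psi\Big(\sqrt{c_k(\mathbf 1\{t=t_1\}+\chi\mathbf 1\{t=t_2\})}\Big),&t=t_*,\\[2pt] 1,&t>t_*.\end{cases}$$
Here $\chi=4$ if $q+r=1$, and $\chi=1$ otherwise.

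For example, at $(p,q,r,t)=(3,\frac12,\frac34,\frac14)$ with $c_k=1$, the error converges to $\Psi(1)\approx0.46$.

**Corollary 2 (Ridge regularization).** Let $\varrho=\varrho_n\ge0$. Theorem 1 holds for $\hat B=\Lambda X^\top(A+\varrho I)^{-1}Y$ if $\kappa$ is defined by $\sum_jS_j+\varrho/\kappa=n$. In the bi-level ensemble, some sequence $\varrho_n$ gives vanishing error if and only if $t<\min\{1-r,\ p+1-2(q+r)\}$.

This is the region conjectured for MNI in the first version of [SAS22]. When $q+r<1$ it can be larger than the true MNI region. That agrees with the observation in [WS23] that non-interpolating classifiers can do better there.

### 5.1 Proof sketch

When $\gamma$ is small, Lemma 1 shows that the score of class $m$, after a common shift and rescaling, is
$$x[m]+\tau\,(N[m]+V[m]).$$
Given $x$, the contamination $N$ is a sum of independent vectors, and its pairwise differences behave like those of $(Rg_m)_m$. The remainder $V$ is negligible for the classes that compete. The largest test features are about $1/\mu$ apart, so the relevant noise level is $\mu\tau\asymp\theta$.

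If $\theta\to0$, almost all errors come from the runner-up class. If $\theta$ has a finite positive limit, finitely many classes compete, and their Poisson limit gives $\Psi$. If $\theta\to\infty$, the classifier cannot tell the leading classes apart. A separate geometric argument handles weightings for which $\gamma$ is not small.

## 6 Conclusion

With many classes, the error of MNI is governed by the ratio of an effective dimension to the number of examples per class. The bi-level zero–one law describes the two ends of a continuous curve.

Theorem 1 leaves open the case of unequal weights on the label-defining features, although Lemma 1 still applies there. It also leaves open the exact rate at which the accuracy vanishes when $\theta\to\infty$.

---

Appendix A fixes notation. Appendix B states four lemmas and deduces Theorem 1. Appendix C lists the standard results we use. Appendices D and E prove the lemmas, and Appendix F proves the corollaries. We take $n$ large throughout. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\nu$.

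## A Notation

| Symbol | Meaning |
|---|---|
| $z,\ z_i$ | the first $k$ coordinates of $x,\ x_i$ |
| $\Pi$ | $I_k-\mathbf 1\mathbf 1^\top/k$ |
| $w^\circ,\ w^\perp$ | $w^\circ$ applies $\Pi$ to the first $k$ coordinates of $w\in\mathbb R^d$ and zeroes the rest; $w^\perp=w-w^\circ$ |
| $w_{\le J},\ w_{>J}$ | the first $J$ coordinates of $w$, and the remaining ones |
| $w_{(j)}$ | for $w\in\mathbb R^k$, its entry at the class of rank $j$, meaning the class with the $j$th largest entry of $z$ |
| $G_j,\ G$ | the margins $z_{(1)}-z_{(j)}$, with $G=G_2$ |
| $\epsilon,\ \delta$ | $\sqrt{\gamma+1/n}$ and $\mu^2/\sqrt D$ |
| $v$ | $Sx/\sqrt{n\gamma}$, which has norm $R$ and satisfies $v^\circ=x^\circ/\sqrt D$ |

**Label moments.** Symmetry gives $\mathbb Ey_iy_i^\top=\Pi/k$ and $\mathbb Ez_iy_i^\top=b\Pi$. Thus $\xi_i=y_i-bS_1\Pi z_i$ has covariance $\sigma^2\Pi$. The nonzero random vector $y_i-b\Pi z_i$ has covariance $(1/k-b^2)\Pi$, and $kb^2\to0$ as $k\to\infty$. Therefore
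$$\sup_kkb^2<1,\qquad \sigma^2\asymp1/k,\qquad \mu\tau=\frac{(k-1)\sigma}{\sqrt k}\,\theta\asymp\theta.\tag{1}$$
If $k\to\infty$, then $k\sigma^2\to1$ and $\mu\tau\sim\theta$. Since $D\ge\max\{k,n\gamma\}$,
$$\theta\ge k/\sqrt n,\qquad k\gamma\le\theta^2,\qquad k\epsilon^2\le2\theta^2.\tag{2}$$

**The test point.** The vectors $x^\circ$ and $x^\perp$ are independent, and the margins depend only on $x^\circ$. Put
$$\bar R=\sqrt{\|v^\perp\|^2+k/D},\qquad \omega=\frac{\mu\|x^\circ\|_\infty+\big|\|x^\circ\|-\sqrt k\big|}{\sqrt D},\qquad H=\bar R+\omega.$$
Then $\bar R$ is independent of $x^\circ$, and $|R-\bar R|\le\omega$. The mean and the Lipschitz constant of $\omega$ are at most $C\delta$, and $\delta\le2\log D/\sqrt D$. By Gaussian concentration, $\omega/\delta$ and $H$ have bounded sub-Gaussian norms.

Finally, $R^2$ is a convex combination of independent $\chi^2_1$ variables, so
$$\mathbb ER^2=1,\qquad \mathbb ER^4\le3,\qquad \mathbb ER\ge1/\sqrt3,\qquad \mathbb Ee^{-uR^2}\le(1+2u)^{-1/2}\quad(u>0).\tag{3}$$

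## B Proof of Theorem 1

The first lemma does not use Assumption 1.

**Lemma 1 (Linear expansion of the interpolator).** Let $(x_i,y_i)$ be i.i.d., with $x_i$ standard Gaussian and $\|y_i\|\le1$. Let the weights be positive with $\gamma\le1/16$. Put $B=\mathbb Ex_1y_1^\top$ and $\xi_i=y_i-B^\top Sx_i$. For $n$ above an absolute constant,
$$\hat B=SB+\frac1nS\sum_i\big(x_i\xi_i^\top-\mathbb Ex_i\xi_i^\top\big)+W,\qquad \mathbb E\|W\|_F^2\le C\gamma\epsilon^2,$$
where $C$ is absolute.

Under Assumption 1, these $\xi_i$ are those of Appendix A. Define
$$N=\frac1{\sigma\sqrt n}\sum_i\Big(\xi_i\langle x_i,v\rangle-\mathbb E[\xi_i\langle x_i,v\rangle\mid x]\Big),\qquad V=\frac{W^\top x}{\sigma\sqrt\gamma}.$$
For $\gamma\le1/16$, Lemma 1 together with (1) and (2) gives
$$\frac{\hat B^\top x}{bS_1}=\Pi z+\tau(N+V),\qquad \mathbb E\|V\|^2\le Ck\epsilon^2\le C\theta^2.\tag{4}$$

**Lemma 2 (Feature margins).**

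(i) The density $f$ of $G$ satisfies $f(u)\le C\mu$ and $|f(u)-\mu|\le C\mu\sqrt{\mu u}$.

(ii) The measure $\mathbb E[\omega^2;G\in du]$ has density at most $C\mu\delta^2$.

(iii) For $u>0$, we have $\sum_{j\ge2}\mathbb P(G_j\le u)\le e^{\mu u}-1$. If $k\ge3$, then $\mathbb P(G_3\le u)\le C(\mu u)^{3/2}$.

**Lemma 3 (Contamination at a given test point).**

(i) Let $H_0=\|v\|+\mu\|v^\circ\|_\infty$, so that $H_0\le H$. For all $x$, $m$ and $u>0$,
$$\mathbb E[N[m]^2\mid x]\le CH_0^2,\qquad \mathbb P(|N[m]|>uH_0\mid x)\le2e^{-cu^2}+2e^{-cn/k}.$$

(ii) Suppose that $D\to\infty$ and that $k$ is fixed or tends to infinity. Fix $J$. Take any deterministic sequence of test points with $\omega\to0$ and $\bar R\to R_*<\infty$, and any sequence of distinct classes $m_1,\dots,m_J$. Then
$$(N[m_j]-N[m_1])_{j\le J}\Rightarrow R_*(g_j-g_1)_{j\le J}.$$

**Lemma 4 (Contamination when $\gamma$ is not small).** Suppose that $\gamma\ge\gamma_0>0$, and let $\Delta=\hat B(e_1-e_2)$. With probability tending to one, $\Delta\ne0$ and $\|\Delta_{\le k}\|\le C\|\Delta_{>k}\|$, where $C$ depends on $\gamma_0$ and $\nu$.

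We now prove the theorem from these lemmas. By passing to subsequences, we may assume that:

- $k$ is constant or tends to infinity;
- $\gamma,\theta,\tau$ and $D$ converge in $[0,\infty]$;
- $R\Rightarrow R_0$, where $R_0>0$ almost surely by (3).

We will need a bound on distant competitors. For $M\ge1$ and an integer $u_0\ge1$, let $\mathcal F(M,u_0)$ be the event that $H\le M$ and that some $j$ satisfies both $G_j>u_0\tau$ and $\tau(N_{(j)}-N_{(1)})\ge G_j/2$. Group the ranks according to $G_j/\tau\in(u,u+1]$. Lemmas 2(iii) and 3(i) give
$$\mathbb P(\mathcal F(M,u_0))\le4\sum_{u=u_0}^\infty e^{\mu\tau(u+1)-cu^2/M^2}+4ke^{-cn/k}.\tag{5}$$
If $\theta$ is bounded, the last term is $o(\theta)$ by (2).

### Case 1: $\theta\to0$

Here $\gamma\to0$, so (4) applies. Take $u_0=\lceil\theta^{-1/4}\rceil$. Each of the following events has probability $o(\theta)$:

- $\|V\|>\theta^{1/4}$, which has probability $O(\theta^{3/2})$ by (4);
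- $G_3\le u_0\tau$ (when $k\ge3$), which has probability $O(\theta^{9/8})$ by Lemma 2(iii);
- $H>\theta^{-1/8}$, by the sub-Gaussian tail of $H$;
- $\mathcal F(\theta^{-1/8},u_0)$, by (5).

Outside these events, every class of rank at least three scores below the true class. Hence
$$\mathbb Ep_+-o(\theta)\le\mathbb P(\mathcal E_{err})\le\mathbb Ep_-+o(\theta),\qquad p_\pm=\mathbb P\big(N_{(2)}-N_{(1)}>G/\tau\pm2\theta^{1/4}\mid x\big).$$

Let $p_0=\Phi(-G/(\sqrt2\tau\bar R))$ and fix $M\ge4$. On $\{G>M\tau\}$, Chebyshev's inequality bounds $p_\pm$ and $p_0$ by $CH^2\tau^2/G^2$. By Lemma 2 and the independence of $\bar R$ and $G$, the measure $\mathbb E[H^2;G\in du]$ has density at most $C\mu$. So this region contributes at most $C\theta/M$ to each expectation. Also $\mathbb P(G\le M\tau)\le CM\theta$. This proves $\mathbb P(\mathcal E_{err})=O(\theta)$.

Suppose in addition that $D\to\infty$, so that $\delta\to0$. The intersections of $\{G\le M\tau\}$ with
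$$\{G<\tau/M\},\qquad\{\bar R>M\},\qquad\{\omega>\sqrt\delta\}$$
have probabilities at most $C\theta/M$, $C\theta/M$ and $CM\theta\delta$, respectively. On the rest of $\{G\le M\tau\}$, we have $p_\pm-p_0\to0$ uniformly. Otherwise there would be a violating sequence of test points along which $\bar R$ and $G/\tau\in[1/M,M]$ converge, contradicting Lemma 3(ii).

Letting $n\to\infty$ and then $M\to\infty$ gives $\mathbb P(\mathcal E_{err})=\mathbb Ep_0+o(\theta)$. By Lemma 2(i),
$$\mathbb Ep_0=\tau\int_0^\infty f(\tau u)\,\mathbb E\,\Phi\Big(-\frac u{\sqrt2\bar R}\Big)\,du=\mu\tau\Big(\frac{\mathbb E\bar R}{\sqrt\pi}+o(1)\Big).$$
Since $\mathbb E|R-\bar R|\to0$, we conclude from (3) that
$$\mathbb P(\mathcal E_{err})\sim\mu\tau\,\mathbb ER/\sqrt\pi.\tag{6}$$

The same computation, with $N$ an independent standard Gaussian vector and $V=0$, gives $\Psi_k(u)\sim\mu u/\sqrt\pi$ as $u\to0$ for fixed $k$. Both $\Psi(u)/u$ and $\Psi_k(u)/u$ are bounded, and $R$ is uniformly integrable. Thus (6) is the assertion of (b) or (c) in this case.

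### Case 2: $k$ is fixed and $\lim\theta>0$

Suppose first that $\gamma\to0$, and let $\tau_0=\lim\tau\in(0,\infty]$. Then $D\asymp n\theta^2\to\infty$, and $V\to0$ in probability by (4). By Lemma 3(ii), the pairwise differences of $\Pi z/\tau+N+V$ converge, jointly with $\Pi z$, to those of $(z[m]/\tau_0+R_0g_m)_m$. Here $R_0$ is independent of the other variables. The limit has no ties, so
$$\mathbb P(\mathcal E_{err})\to\mathbb E\Psi_k(\tau_0R_0)=\lim\mathbb E\Psi_k(\tau R)>0,$$
where $\Psi_k(\infty)=1-1/k$.

Suppose instead that $\lim\gamma>0$. Fix training data satisfying Lemma 4. The event $\{\ell(x)=1,\ \|z\|\le1\}$ has a fixed positive probability. Given any such $z$, the independent coordinates $x_{>k}$ make $\langle\Delta,x\rangle$ negative with probability at least $\Phi(-C)$. So the error is bounded away from zero.

### Case 3: $k\to\infty$ and $\theta\to\theta_0\in(0,\infty)$

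Now $\gamma\to0$ and $D\to\infty$. Fix $J$. Given the training data, $V[m]$ is a centered Gaussian, and class $m$ has rank at most $J$ with probability $J/k$. Cauchy–Schwarz gives
$$\mathbb E\sum_{j\le J}V_{(j)}^2\le\sqrt{3J/k}\ \mathbb E\|V\|^2\to0.$$
Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. By Lemma 3(ii) and (C6), the probability that the true class beats ranks $2,\dots,J$ converges to
$$\mathbb P\big(\theta_0R_0(g_j-g_1)<\log(\Gamma_j/\Gamma_1)\text{ for }2\le j\le J\big),\tag{7}$$
where $R_0$, $(g_j)$ and $(\Gamma_j)$ are independent.

The probability that a class of rank above $J$ ties or beats the true class is at most
$$\mathbb P(H>M)+\mathbb P(\|V\|>u_0/4)+\mathbb P(G_{J+1}\le u_0\tau)+\mathbb P(\mathcal F(M,u_0)).$$
By (4), (5) and (C6), this vanishes as $n$, $J$, $u_0$ and $M$ tend to infinity in that order. Hence the accuracy converges to (7) with $J=\infty$.

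To evaluate it, condition on $R_0,\Gamma_1,g_1$ and put $u=\theta_0R_0$. The number of indices violating (7) is Poisson with mean $\Gamma_1(\mathbb E[e^{u(g'-g_1)_+}\mid g_1]-1)$. Averaging its probability of being zero over the exponential variable $\Gamma_1$ gives $1/\mathbb E[e^{u(g'-g_1)_+}\mid g_1]$. Therefore
$$\mathbb P(\mathcal E_{err})\to\mathbb E\Psi(\theta_0R_0)=\lim\mathbb E\Psi(\theta R)>0.$$

### Case 4: $k\to\infty$ and $\theta\to\infty$

Since $R_0>0$, we have $\mathbb E\Psi(\theta R)\to1$. We must show that the accuracy vanishes. Fix $J\ge2$ and let $\Delta=\hat B(e_1-e_2)$. We first claim that
$$\frac{\|\Delta_{\le J}\|}{\mu\|\Delta_{>J}\|}\to0\quad\text{in probability},\tag{8}$$
where the ratio is infinite if its denominator is zero. If $\lim\gamma>0$, this follows from Lemma 4 and $\mu\to\infty$.

If $\gamma\to0$, use (4) to write
$$\frac{\Delta}{bS_1\tau}=\frac{e_1-e_2}\tau+\eta+\eta',\qquad \langle\eta,x\rangle=N[1]-N[2],\qquad \eta'=\frac{W(e_1-e_2)}{\sigma\sqrt\gamma}.$$
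The vectors $\eta$ and $\eta'$ depend only on the training data, and they have three properties.

- By symmetry, the columns of $W$ have equal expected squared norms. So $\mathbb E\|\eta'\|^2\le C\epsilon^2\to0$.
- Lemma 3(i) at $x=e_j$ gives $\mathbb E\eta[j]^2\le C\mu^2/D\to0$ for $j\le J$.
- For a Gaussian test point, $\langle\eta,x\rangle$ has the law of $\|\eta\|g$. By Lemma 3(ii) it converges to $\sqrt2R_0g$, which has no atom at zero. So $1/\|\eta\|$ is tight.

Together with $\mu\tau\to\infty$, these prove (8).

The accuracy is at most the probability that the true class has a maximal score. By symmetry, we may compute this probability conditionally on classes $1,\dots,J$ having ranks $1,\dots,J$. Let $x^*$ be $x$ with its first $J$ coordinates all replaced by $z[J]$. By (C6), $\mu\|x-x^*\|$ is tight. So (8) gives $\langle\Delta,x-x^*\rangle=o_{\mathbb P}(\|\Delta_{>J}\|)$.

Given $z[1],\dots,z[J]$, the vector $x_{>J}$ is a standard Gaussian conditioned on an event of probability $\Phi(z[J])^{k-J}$. Hence, when $\Delta_{>J}\ne0$, the conditional probability that $|\langle\Delta,x\rangle|\le u\|\Delta_{>J}\|$ is at most $u/\Phi(z[J])^{k-J}$. The denominator converges in law to $e^{-\Gamma_J}>0$. So with probability tending to one, $\langle\Delta,x\rangle$ and $\langle\Delta,x^*\rangle$ are nonzero and have the same sign.

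The same holds with class $2$ replaced by any of $3,\dots,J$. The accuracy is therefore at most $o(1)$ plus the probability that class $1$ strictly beats classes $2,\dots,J$ at $x^*$. Those $J$ scores are exchangeable, so this probability is at most $1/J$. Since $J$ is arbitrary, the accuracy vanishes.

### Completing the proof

Case 1 gives sufficiency in (a), and Cases 2–4 give necessity. Cases 1, 3 and 4 give (b). Cases 1 and 2 give (c).

If $\lambda_1$ is the largest weight, then $\operatorname{Var}R^2=2\sum_jS_j^4/(n\gamma)^2\le2/D\to0$ in (b) and (c). Thus $R_0=1$ and $\mathbb ER\to1$, and $R$ can be replaced by $1$ in every case. ∎

## C Standard results

In (C1) and (C2), $Z$ is an $n_1\times n_2$ standard Gaussian matrix. Matrix norms without a subscript are operator norms.

**(C1)** [DS01, HMT11] If $n_2\le n_1$, all singular values of $Z$ lie within $\sqrt{n_2}+u$ of $\sqrt{n_1}$ with probability at least $1-2e^{-u^2/2}$. For any dimensions and any fixed matrix $M$, we have $\|ZM\|\le\|M\|_F+(\sqrt{n_1}+u)\|M\|$ with probability at least $1-e^{-u^2/2}$.

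**(C2)** [HMT11, Proposition A.3] If $2\le n_2\le n_1$ and $h=n_1-n_2+1$, then $\mathbb P(\|Z^\dagger\|\ge u)\le(e\sqrt{n_1}/(hu))^h$. So for $n_2\le n_1/2$, each fixed moment of $\sqrt{n_1}\|Z^\dagger\|$ is bounded for large $n_1$. The case $n_2=1$ follows by adding a column.

**(C3)** [BL00] A 1-Lipschitz function $\psi$ of a standard Gaussian vector satisfies $\mathbb Ee^{u(\psi-\mathbb E\psi)}\le e^{u^2/2}$. The same holds if the vector is conditioned on an open convex set.

**(C4)** (Efron–Stein inequality for moments.) Let $\Xi$ be a Euclidean-valued function of independent samples, and let $\Xi_i$ not depend on sample $i$. For $h\ge2$,
$$\|\Xi-\mathbb E\Xi\|_{L^h}\le C_h\Big(\sum_i\|\Xi-\Xi_i\|_{L^h}^2\Big)^{1/2}.$$
This follows from Burkholder's Hilbert-space inequality [Bur88] and Minkowski's inequality, because the $i$th Doob martingale difference has $L^h$ norm at most $2\|\Xi-\Xi_i\|_{L^h}$.

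**(C5)** (Bernstein's inequality [BLM13].) If i.i.d. variables satisfy $\mathbb E|\zeta_i|^h\le h!\,a_1a_2^{h-2}/2$ for all integers $h\ge2$, then
$$\mathbb P\Big(\Big|\sum_{i\le n}(\zeta_i-\mathbb E\zeta_i)\Big|>u\Big)\le2e^{-u^2/(2na_1+2a_2u)}.$$

**(C6)** [LLR83, BLM13] We have $c\sqrt{\log k}\le\mu\le\sqrt{2\log k}$. As $k\to\infty$, $\mu\sim\sqrt{2\log k}$, and for fixed $J$,
$$\big(k\Phi(-z_{(j)}),\ \mu G_j\big)_{j\le J}\Rightarrow\big(\Gamma_j,\ \log(\Gamma_j/\Gamma_1)\big)_{j\le J}.$$

## D Utility bounds: proof of Lemma 1

Rescaling $\Lambda$ does not change $\hat B$ or $S$, so we take $\kappa=1$. Then $S^{-1}=I+\Lambda^{-1}$.

In this appendix, $\Xi=\mathcal O(\alpha)$ means that for every fixed $h$, the $L^h$ norm of $\|\Xi\|_F$ is at most $C_h\alpha$ once $n\ge n_h$. By Hölder's inequality, such bounds can be multiplied. If $M$ is independent of $x_i$ and $M=\mathcal O(\alpha)$, Gaussian moment bounds give $Mx_i=\mathcal O(\alpha)$ and, for square $M$, $x_i^\top Mx_i-\operatorname{tr}M=\mathcal O(\alpha)$.

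### D.1 Preliminary bounds

Let $T=\Lambda X^\top A^{-1}$ and $K=\Lambda-TX\Lambda$. We show that
$$\|A^{-1}\|=\mathcal O(1/n),\qquad \hat B=\mathcal O(1),\qquad K=\mathcal O(\sqrt{n\gamma}),\qquad \operatorname{tr}K=n+\mathcal O(n\gamma).\tag{9}$$
The argument applies equally when one sample is deleted.

**The inverse Gram matrix.** The numbers $\min\{4S_j,1\}$ are at least $4S_j(1-S_j)$, so their sum is at least $4n(1-\gamma)\ge2n$. Scale them down to numbers $w_j\in[0,1]$ with sum exactly $2n$. Then $\lambda_j\ge w_j/4$, and $w$ is a convex combination of indicators of sets $I$ of size $2n$. So $4A$ dominates a convex combination of the matrices $X_IX_I^\top$. The function $\lambda_{\min}^{-h}$ is convex on positive definite matrices. Jensen's inequality and (C2) give the first bound in (9).

**Large and small weights.** Let $L=\{j:\lambda_j>1\}$, and let $U$ be its complement. Then $|L|\le4n\gamma\le n/4$. On $U$ we have $S_j\le\lambda_j\le S_j+2S_j^2\le2S_j$. Hence
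$$|\operatorname{tr}\Lambda_U-n|\le4n\gamma,\qquad\|\Lambda_U\|_F^2\le4n\gamma.$$
Put $A_U=X_U\Lambda_UX_U^\top$. By (C1) and (C2), $\|A_U\|=\mathcal O(n)$ and $\|X_L^\dagger\|=\mathcal O(n^{-1/2})$.

**The interpolator.** Since $\Lambda_U^2\preceq\Lambda_U$, the rows of $T$ indexed by $U$ satisfy $T_U^\top T_U\preceq A^{-1}$. From $XT=I$ we get $T_L=X_L^\dagger(I-A_UA^{-1})$. So $\|T\|=\mathcal O(n^{-1/2})$, and $\hat B=TY=\mathcal O(1)$.

**The matrix $K$.** For every $w\in\mathbb R^d$,
$$w^\top Kw=\min_{\alpha\in\mathbb R^n}\|\Lambda^{1/2}(w-X^\top\alpha)\|^2.$$
In particular $0\preceq K\preceq\Lambda$. For $w$ supported on $L$, the choice $\alpha=(X_L^\dagger)^\top w_L$ gives $\|K_{LL}\|\le\|A_U\|\|X_L^\dagger\|^2=\mathcal O(1)$. Since $K\preceq2\operatorname{diag}(K_{LL},\Lambda_U)$, we obtain $K=\mathcal O(\sqrt{n\gamma})$. Finally,
$$\operatorname{tr}K_{LL}=\mathcal O(n\gamma),\qquad 0\le\operatorname{tr}\Lambda_U-\operatorname{tr}K_{UU}\le\|A^{-1}\|\,\|X_U\Lambda_U\|_F^2=\mathcal O(n\gamma).$$
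This proves (9).

### D.2 Leaving out one sample

Let $K_i$ and $\hat B_i$ be computed without sample $i$. Put
$$Q_i=x_i^\top K_ix_i,\qquad\rho_i=y_i-\hat B_i^\top x_i,\qquad\phi_i=n/Q_i-1.$$
Block inversion of $A$ gives $(A^{-1})_{ii}=1/Q_i$, $Te_i=K_ix_i/Q_i$ and $Y^\top A^{-1}e_i=\rho_i/Q_i$. It also gives
$$K-K_i=-\frac{K_ix_ix_i^\top K_i}{Q_i},\qquad \hat B-\hat B_i=\frac{K_ix_i\rho_i^\top}{Q_i}.\tag{10}$$
Substituting into $K\Lambda^{-1}=I-TX$ and $\Lambda^{-1}\hat B=X^\top A^{-1}Y$ yields
$$K\Lambda^{-1}=I-\frac1n\sum_i(1+\phi_i)K_ix_ix_i^\top,\qquad \Lambda^{-1}\hat B=\frac1n\sum_i(1+\phi_i)x_i\rho_i^\top.\tag{11}$$

By (9), $Q_i-n=\mathcal O(\sqrt{n\gamma}+n\gamma)=\mathcal O(n\epsilon^2)$ and $1/Q_i=\mathcal O(1/n)$. Thus
$$\phi_i=\mathcal O(\epsilon^2),\qquad\rho_i=\mathcal O(1),\qquad K-K_i=\mathcal O(\gamma),\qquad\hat B-\hat B_i=\mathcal O(\sqrt{\gamma/n}).\tag{12}$$
By (C4), it follows that $K-\mathbb EK=\mathcal O(\sqrt n\,\gamma)$ and $\hat B-\mathbb E\hat B=\mathcal O(\sqrt\gamma)$.

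### D.3 The means

We have $\mathbb E[K_1x_1x_1^\top]=\mathbb EK_1$ and $\mathbb E[x_1\rho_1^\top]=B-\mathbb E\hat B_1$. Taking expectations in (11) and using $S^{-1}=I+\Lambda^{-1}$ gives
$$\mathbb EK-S=\big(\mathbb E[K-K_1]-\mathbb E[\phi_1K_1x_1x_1^\top]\big)S,$$
$$\mathbb E\hat B-SB=S\big(\mathbb E[\hat B-\hat B_1]+\mathbb E[\phi_1x_1\rho_1^\top]\big).$$

By Cauchy–Schwarz, $\mathbb E[\phi_1x_1x_1^\top\mid K_1]$ has operator norm at most $(3\mathbb E[\phi_1^2\mid K_1])^{1/2}$. Hence $\|\mathbb EK-S\|_F\le C(\gamma+\sqrt{n\gamma}\,\epsilon^2)$.

The coordinates of $x_1$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\mathbb E[\phi_1x_1\rho_1^\top]\|_F\le\|\phi_1\rho_1\|_{L^2}\le C\epsilon^2$. Also $\sqrt{\gamma/n}\le\epsilon^2$. Since $\|S\|^2\le\min\{1,n\gamma\}$, we have $\|S\|\epsilon\le\sqrt{2\gamma}$. Therefore
$$\|\mathbb E\hat B-SB\|_F\le C\|S\|\epsilon^2\le C\sqrt\gamma\,\epsilon.\tag{13}$$
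Combining these bounds with Section D.2,
$$K_i-S=\mathcal O(\sqrt{n\gamma}\,\epsilon),\qquad\hat B_i-SB=\mathcal O(\sqrt\gamma).\tag{14}$$

### D.4 The remainder

Let $\Xi=\hat B-\frac1nS\sum_jx_j\xi_j^\top$ and $\Xi_i=\hat B_i-\frac1nS\sum_{j\ne i}x_j\xi_j^\top$. By (10),
$$n(\Xi-\Xi_i)=\phi_iK_ix_i\rho_i^\top+(K_i-S)x_i\rho_i^\top+Sx_i(\rho_i-\xi_i)^\top.$$
Here $\rho_i-\xi_i=(SB-\hat B_i)^\top x_i$. By (9), (12) and (14), each of the three terms is $\mathcal O(\sqrt{n\gamma}\,\epsilon)$. So (C4) gives $\Xi-\mathbb E\Xi=\mathcal O(\sqrt\gamma\,\epsilon)$. Since $W=(\Xi-\mathbb E\Xi)+(\mathbb E\hat B-SB)$, the lemma follows from (13). ∎

## E Misclassification events: proofs of Lemmas 2–4

### E.1 Proof of Lemma 2

Let $\psi(z)$ be locally Lipschitz, with $\psi$ and $\nabla\psi$ of polynomial growth. Let $\varphi$ be the standard Gaussian density. Fix all coordinates except the $m$th, and let $w$ be their maximum. Viewing $\psi$ as a function of coordinate $m$,
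$$\psi(w+u)\varphi(w+u)=\int_{w+u}^\infty\big(\zeta\psi(\zeta)-\partial_m\psi(\zeta)\big)\varphi(\zeta)\,d\zeta.$$
Average over the other coordinates and sum over $m$. This shows that $\mathbb E[\psi;G\in du]$ has density
$$\mathbb E\big[z_{(1)}\psi-(\nabla\psi)_{(1)};\ G>u\big].$$

With $\psi=1$ we get $f(u)=\mathbb E[z_{(1)};G>u]$. Since $\|z_{(1)}\|_{L^2}\le\mu+1\le C\mu$, it follows that $f\le C\mu$. Then $|f(u)-\mu|\le C\mu\,\mathbb P(G\le u)^{1/2}\le C\mu\sqrt{\mu u}$. This is (i).

With $\psi=\omega^2$, the bounds $\|\omega\|_{L^4}\le C\delta$ and $\|\nabla\omega\|\le C\delta$ give (ii).

For (iii), a Gaussian change of mean and (C3) give
$$\sum_{j\ge1}\mathbb P(G_j\le u)=\sum_m\mathbb P\big(\ell(x+ue_m)=m\big)=\mathbb Ee^{uz_{(1)}-u^2/2}\le e^{\mu u}.$$
The term $j=1$ equals one. By (i), the term $j=2$ is at least $\mu u-C(\mu u)^{3/2}$. Subtracting both proves the bound on $G_3$ when $\mu u\le1$. For $\mu u>1$ that bound is trivial. ∎

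### E.2 Proof of Lemma 3

Fix $x$, and write
$$\xi_1[m]=\mathbf 1\{\ell_1=m\}-\big(1/k+bS_1x_1^\circ[m]\big).\tag{15}$$

**Part (i).** Given $\ell_1=m$, the law of $x_1$ is a mixture of a standard Gaussian and a standard Gaussian conditioned on the convex cone $\{\ell=m\}$. The second component has mean $\frac{k\mu}{k-1}e_m^\circ$. By (C3), $\langle x_1,v\rangle$ therefore has conditional $L^h$ norm at most $C\sqrt h\,H_0$.

The bracket in (15) has $L^h$ norm at most $C\sqrt h\,\mu/k$, and $(\mu/k)^h\le C^h/k$ for $h\ge2$. Consequently,
$$\mathbb E\big|\xi_1[m]\langle x_1,v\rangle\big|^h\le h!\,(CH_0)^h/k\qquad(h\ge2).\tag{16}$$
Since $\sigma^2\asymp1/k$, part (i) follows from (16) and (C5).

**Part (ii).** By (16), the third absolute moments of the summands of $N[m]$ add up to at most $CH^3\sqrt{k/n}\to0$. By Lyapunov's theorem, it remains to identify the covariance.

The variable $\langle x_1,v^\perp\rangle$ is centered and independent of $(\xi_1,x_1^\circ)$. So the covariance of $N$ is
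$$\|v^\perp\|^2\,\Pi+\sigma^{-2}\operatorname{Cov}\big(\xi_1\langle x_1,v^\circ\rangle\big).\tag{17}$$
If $k$ is fixed, then $\|v^\circ\|\le\omega+\sqrt{k/D}\to0$. So (17) tends to $R_*^2\Pi$, as required.

Now let $k\to\infty$. The bracket in (15) has $L^4$ norm $o(\sigma)$. The mean of $\xi_1[m]\langle x_1,v^\circ\rangle$ is $b(1-S_1)v^\circ[m]=o(\sigma)$. Hence the $(m,m')$ entry of the second term in (17) is
$$\mathbf 1\{m=m'\}\,\mathbb E\big[\langle x_1,v^\circ\rangle^2\mid\ell_1=m\big]+o(1).$$

The second-moment matrix of $\Pi z_1$ given $\ell_1=m$ commutes with all permutations fixing $m$. On $\mathbf 1^\perp$, it therefore has one eigenvalue along $\Pi e_m$, which is $O(\mu^2)$, and a single eigenvalue on the orthogonal complement. Its trace is $k-1$ by symmetry among the classes, so the latter eigenvalue is $1+O(\mu^2/k)$. The conditional expectation above is thus $\|v^\circ\|^2+O(\omega^2)+o(1)$.

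On the chosen $J$ classes, (17) converges to $R_*^2I_J$. ∎

### E.3 Proof of Lemma 4

Constants here may depend on $\gamma_0$, and all random bounds hold with probability tending to one. Write $X=[Z\ \ X']$, where $Z$ has $k$ columns. Put
$$\bar y=Y(e_1-e_2),\qquad\rho=\bar y-Z\Delta_{\le k}=X'\Delta_{>k}.$$
Since $\|\bar y\|^2=(2n/k)(1+o_{\mathbb P}(1))$, we have $\Delta\ne0$. It suffices to prove
$$c\sqrt n\,\|\Delta_{\le k}\|\le\|\rho\|\le C\sqrt n\,\|\Delta_{>k}\|.\tag{18}$$

**The lower bound.** By (C1), $\|Z^\top Z/n-I\|\to0$ in probability. Moreover,
$$\mathbb E\|Z^\top\bar y/n-b(e_1-e_2)\|^2\le\frac1n\mathbb E\big[\bar y[1]^2\|z_1\|^2\big]=\frac2n.$$
So the cosine of the angle between $\bar y$ and the column space of $Z$ is $b\sqrt k+o_{\mathbb P}(1)$. By (1), this stays bounded away from one. Hence $\|\rho\|\ge c\|Z\Delta_{\le k}\|\ge c\sqrt n\|\Delta_{\le k}\|$.

**The upper bound.** If $d\le2n$, it follows from $\|X'\|\le C\sqrt n$. Otherwise take $\kappa=1$, let $\Lambda'$ hold the last $d-k$ weights, and put $A'=X'\Lambda'X'^\top$. This matrix is invertible. Since $\Delta_{>k}$ lies in the range of $\Lambda'X'^\top$,
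$$\Delta_{>k}=T'\rho,\qquad T'=\Lambda'X'^\top A'^{-1}.$$

We first find a large subspace on which $T'$ is bounded below. Let $L=\{j>k:S_j\ge\gamma_0/2\}$, and let $U$ contain the other indices above $k$. From $\sum S_j=n$ and $\sum S_j^2\ge\gamma_0n$,
$$\gamma_0n/2-k\le|L|\le2n/\gamma_0.$$
On $U$ we have $\lambda_j\le2S_j\le1$. So (C1) gives $\|X_L\|\le C\sqrt n$ and $\|X_U\Lambda_UX_U^\top\|\le Cn$.

Choose $I\subset L$ of size $\lfloor\gamma_0n/4\rfloor$. For every $\alpha$ in the column space of $X_I$, (C1) gives
$$\|\Lambda'X'^\top\alpha\|\ge\frac{\gamma_0}2\|X_I^\top\alpha\|\ge c\sqrt n\|\alpha\|.$$
For these $\alpha$, it follows that
$$\|A'\alpha\|\le\|X_L\|\,\|\Lambda_LX_L^\top\alpha\|+Cn\|\alpha\|\le C\sqrt n\,\|\Lambda'X'^\top\alpha\|=C\sqrt n\,\|T'A'\alpha\|.$$
Thus $T'$ has at least $|I|$ singular values of size at least $c/\sqrt n$.

Let $P$ project onto the span of the right singular vectors whose singular values are at least $c/\sqrt n$. The law of $X'$ is invariant under rotations of $\mathbb R^n$. So, given its rank, $P$ is a uniformly random projection, independent of $(Z,\bar y)$.

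The span of $\bar y$ and the columns of $Z$ has dimension at most $k+1=o(n)$. By rotation invariance, we may treat $P$ as a coordinate projection and this span as the range of a Gaussian matrix. Then (C1) gives $\|Pw\|\ge c\|w\|$ for all $w$ in the span simultaneously. Taking $w=\rho$ gives $\|T'\rho\|\ge c\|\rho\|/\sqrt n$, which proves (18). ∎

## F Proofs of the corollaries

**Proof of Corollary 1.** In the bi-level ensemble, $sS_1+(d-s)S_d=n$ and $s=o(n)$. Hence $S_d\sim n^{1-p}$. Since $\lambda_d\to1$, we get $\kappa\sim n^{p-1}$. Since $\lambda_1\sim n^{p-q-r}$, we get $1/S_1\sim1+n^{q+r-1}$. Therefore
$$D\sim n^r+n^{2-p}(1+n^{q+r-1})^2\to\infty,\qquad\gamma\le s/n+S_d\to0.$$
Also $\lambda_1$ is eventually the largest weight. Apply Theorem 1 with $R$ replaced by $1$. The two terms of $\theta^2$ are equivalent to $c_kn^{t-t_1}$ and $c_k\chi n^{t-t_2}$, which gives the three cases. ∎

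**Proof of Corollary 2.** We represent the ridge by extra features, as in [MVSS20]. For fixed $n$ and $\varrho>0$, append $d'$ features of squared weight $\varrho/d'$ and let $d'\to\infty$. The Gram matrix tends to $A+\varrho I$, and the test contribution of the new features tends to zero. So the scores converge in probability to the ridge scores.

Almost surely, ties occur only between classes absent from the training set, and those classes are tied for every $d'$. Hence the error probabilities converge.

The new features contribute $\varrho/\kappa$ to $\sum S_j$ in the limit, and nothing to $\sum S_j^2$. So all the quantities in Theorem 1 converge to their ridge versions. By (2) and (3), the predicted errors in (b) and (c) are at least of order $n^{-1/2}$. Choose $d'(n)$ so large that the error probability is within $1/n$ of its limit, and that the parameters and predictions are within a factor $1\pm1/n$ of theirs. Theorem 1 for this sequence gives the first claim.

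In the bi-level ensemble, $\kappa$ increases to infinity with $\varrho$, and $S_d/S_1$ decreases to $\lambda_d/\lambda_1$. Thus
$$\inf_\varrho\frac{kD}n\sim c_k\big(n^{t+r-1}+n^{t+2(q+r)-p-1}\big).$$
The second claim now follows from part (a). ∎
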